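\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bA}{\bar{\mathbf{A}}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ts}{\theta^\star}
\newcommand{\bt}{\bar\theta_n}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spr}{spr}

\begin{document}

\title{Polyak--Ruppert Averaged Linear Stochastic Approximation at All Confidence Levels: Unbounded Markovian Noise and the Exact Range of Gaussian Deviations}
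\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Polyak--Ruppert averages of linear stochastic approximation with a fixed step size $\alpha$, driven by an i.i.d.\ sequence or by a uniformly geometrically ergodic Markov chain. Durmus, Moulines, Naumov and Samsonov bounded their error with probability $1-\delta$ when $\alpha\log(1/\delta)(1+\log d)$ is small and, in the Markovian case, the noise is bounded. We prove a bound that holds for every $\delta$, under a step size condition involving neither $\delta$ nor the dimension $d$, for noise that is only square integrable. For an average of $m$ iterates its leading part is $\{\Tr\Sigma/m\}^{1/2}+\{2\|\Sigma\|\log(4/\delta)/m\}^{1/2}$, where $\Sigma$ is the asymptotic noise covariance. We then determine how far Gaussian deviations extend. For bounded nondegenerate noise that is i.i.d.\ or satisfies a two-sided Doeblin condition, the quantiles after $n$ steps are asymptotically Gaussian until $\log(1/\delta)$ reaches $\kappa\log(\alpha n)/(2\alpha)$, where $\kappa$ is given by a variational formula. Beyond this point they exceed the Gaussian quantiles by a power of $\alpha n$, which we identify.
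\end{abstract}

\section{Introduction}

Linear stochastic approximation (LSA) estimates the solution $\ts\in\R^d$ of a system $\bA\theta=\bar{\mathbf b}$ from noisy coefficients $(\A(Z_k),\mathbf b(Z_k))$. The driving sequence $(Z_k)$ lives on a Polish space and is
\begin{enumerate}
\item i.i.d.\ with law $\pi$, or
\item an ergodic Markov chain with invariant law $\pi$.
\end{enumerate}
In both cases $\pi(\A)=\bA$ and $\pi(\mathbf b)=\bar{\mathbf b}$. Given a step size $\alpha>0$, a burn-in $n_0$ and $\theta_0\in\R^d$, the iterates and their Polyak--Ruppert average (LSA-PR) \cite{Ruppert,PJ} are
\begin{equation}\label{eq:lsa}
\theta_k=\theta_{k-1}-\alpha\{\A(Z_k)\theta_{k-1}-\mathbf b(Z_k)\},\qquad
\bt=\frac1m\sum_{k=n_0}^{n-1}\theta_k,\qquad m=n-n_0 .
\end{equation}
Temporal difference learning and least squares stochastic gradient descent have this form. Suitably tuned, the average is asymptotically normal with the optimal covariance. We ask at which failure probabilities $\delta$ this Gaussian behavior can be guaranteed.

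For i.i.d.\ observations, Mou et al.\ \cite{Mou20} gave deviation bounds for $\bt$. Durmus, Moulines, Naumov and Samsonov \cite{DMNS}, whose work is our starting point, proved $p$-th moment bounds with a leading term of order $(p\Tr\Sigma/n)^{1/2}$, provided that $\alpha p(1+\log d)$ is small. Samsonov et al.\ \cite{STNM} refined the remainder terms, for small $\alpha(p+\log n)$. In \cite{DMNS,STNM} high-probability bounds come from the choice $p\asymp\log(1/\delta)$, so $\alpha\log(1/\delta)$ has to be small. This route cannot go further, because stationary moments of order much larger than $1/\alpha$ may be infinite \cite{SY,Tight}. The reason is Kesten's power law \cite{Kesten}; see \cite{GSZ,DM} for its role in stochastic gradient descent.

For Markovian observations, Mou et al.\ \cite{Mou21} obtained instance-optimal mean squared error bounds. The paper \cite{DMNS} treats all moments for bounded noise and leaves unbounded Markovian noise open. The average now has a bias of order $\alpha$ \cite{HCX}, and Levin et al.\ \cite{LNS} proved moment bounds after reducing it by Richardson--Romberg extrapolation. Their step size also shrinks with $p$ and $\log d$.

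Bounds on the whole tail are available for decreasing step sizes \cite{KZ,AMZ}. For averages they concern martingale difference noise and do not have the Gaussian constant. Gaussian approximations for decreasing step sizes appear in \cite{KS,ZX,BMNS}. The competition between a Gaussian term and one rare event goes back to Nagaev \cite{Nagaev}. It was studied for averaged gradient descent in linear models with independent heavy-tailed errors in \cite{ZLW}. Precise large deviations for partial sums of a fixed scalar Kesten recursion are in \cite{BDMZ}. In our problem the recursion is multivariate and Markov-driven, and its tail index diverges as $\alpha\to0$.

\paragraph{Contributions and organization.}
We improve the main theorems of \cite{DMNS} in two ways.
\begin{itemize}
\item Theorems~\ref{th:iid} and~\ref{th:markov} bound the error of $\bt$ for all $\delta\in(0,1)$, with the Gaussian leading constants. The step size only has to be small compared with the inverse mixing time. The additive noise needs two moments, which covers the unbounded Markovian case left open in \cite{DMNS}.
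\item Theorems~\ref{th:range} and~\ref{th:rangeM} locate the end of the Gaussian regime at $\log(1/\delta)\sim\kappa\log(\alpha n)/(2\alpha)$, with matching upper and lower bounds for each instance. Moments are stable only up to order about $\kappa/\alpha$, so the average stays Gaussian on a range longer by the unbounded factor $\frac12\log(\alpha n)$.
\end{itemize}
As in \cite{DMNS}, the matrices $\A(z)$ are bounded. We do not track the constants of the remainder terms. Section~\ref{sec:exp} introduces the assumptions and the expansion that we use. Sections~\ref{sec:iid} and~\ref{sec:markov} state the results for independent and Markovian noise. Notation is collected in Appendix~\ref{app:not}, and the proofs are in Appendices~\ref{app:upper}--\ref{app:tech}.

\section{A martingale expansion for LSA and LSA-PR}\label{sec:exp}

Put $x_k=\theta_k-\ts$, $\eps(z)=\A(z)\ts-\mathbf b(z)$ and $\Gamma_{i:k}=(\Id-\alpha\A(Z_k))\cdots(\Id-\alpha\A(Z_i))$. The error is the sum of a transient and a fluctuation term:
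\begin{equation}\label{eq:split}
x_k=(\Id-\alpha\A(Z_k))x_{k-1}-\alpha\eps(Z_k)=\Gamma_{1:k}x_0-\alpha\sum_{i=1}^k\Gamma_{i+1:k}\eps(Z_i).
\end{equation}

\paragraph{Assumptions.} We use the following conditions.
\begin{description}
\item[A1.] $C_{\A}=\sup_z\|\A(z)\|<\infty$, and $-\bA$ is Hurwitz.
\item[A2.] $\pi(\A)=\bA$, $\pi(\eps)=0$ and $\sigma^2=\pi(|\eps|^2)<\infty$.
\item[UGE.] $(Z_k)_{k\ge0}$ is a Markov chain with kernel $P$, invariant law $\pi$ and any initial law. For some integer $\tau\ge1$ and all $k$, $\frac12\sup_{z,z'}\|P^k(z,\cdot)-P^k(z',\cdot)\|_{\rm TV}\le4^{-\lfloor k/\tau\rfloor}$.
\item[IND.] The $Z_k$ are i.i.d.\ with law $\pi$. This is a case of UGE with $\tau=1$.
\end{description}
Let $Q\succ0$ solve $\bA^\top Q+Q\bA=\Id$. Unless stated otherwise, $c,C>0$ denote constants that depend only on $C_{\A}$ and $\|Q\|$ and may change between occurrences. We write $\eta=\alpha\tau$ and assume $\eta\le c$.

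For $f$ with values in a finite-dimensional normed space, let $\G f=\sum_{k\ge1}(P^kf-\pi f)$. Then $\G f-P\G f=Pf-\pi f$, and
\begin{equation}\label{eq:green}
\|\G f\|_\infty\le3\tau\|f\|_\infty,\qquad\|\G f\|_{L^2(\pi)}\le4\tau\|f\|_{L^2(\pi)} .
\end{equation}
The second bound holds because $\|P^kf-\pi f\|^2\le2\cdot4^{-\lfloor k/\tau\rfloor}(P^k\|f\|^2+\pi\|f\|^2)$ pointwise, by the Cauchy--Schwarz inequality for the measure $|P^k(z,\cdot)-\pi|$. The asymptotic covariance of the noise is
\begin{equation}\label{eq:Sigma}
\Sigma=\pi\bigl(\eps\eps^\top+\eps(\G\eps)^\top+(\G\eps)\eps^\top\bigr).
\end{equation}
Under IND we have $\G=0$ and $\Tr\Sigma=\sigma^2$. In the rest of this section $\|\eps\|_\infty\le1$. General noise will be reduced to this case by truncation and scaling.

\paragraph{Correcting the Markovian drift.}
Poisson equations are a classical tool in stochastic approximation \cite{BMP}. We solve one for the pair $(Z_k,x_k)$ exactly, so that no expansion in powers of $\alpha$ is needed. If $3\eta C_{\A}\le1/2$, the map $H\mapsto\Id-\alpha\G(H\A)$ is a contraction on bounded matrix-valued functions. Let $H$ be its fixed point, and set
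\[
K=\pi(H\A),\qquad\beta=\pi(H\eps),\qquad g=-\alpha\G(H\eps),\qquad\mu=-\bA K^{-1}\beta .
\]
By \eqref{eq:green} and $\pi(\eps)=0$,
\begin{equation}\label{eq:small}
\|H-\Id\|_\infty+\|K-\bA\|\le C\eta,\qquad|\beta|+|\mu|\le C\eta\sigma .
\end{equation}
In particular $K$ is invertible. Under IND, $H=\Id$ and $\beta=\mu=0$. The definitions give $P(H(\Id-\alpha\A))=H-\alpha K$ and $Pg-\alpha P(H\eps)=g-\alpha\beta$. Hence $y_k=H(Z_k)x_k+g(Z_k)$ satisfies
\begin{equation}\label{eq:drift}
\E[y_k\mid Z_0,\dots,Z_{k-1}]=y_{k-1}-\alpha(Kx_{k-1}+\beta).
\end{equation}

\paragraph{Expansion over blocks.}
Write $X_j=x_{j\tau}$, $Y_j=y_{j\tau}$, $\zeta_j=Z_{j\tau}$, and let $\E_j$ be the expectation given $Z_0,\dots,Z_{j\tau}$. We call $(Z_{(j-1)\tau},\dots,Z_{j\tau})$ the $j$-th block. Define $D_j$ and $\xi_j$ by
\begin{equation}\label{eq:D}
\eta D_j=Y_j-Y_{j-1}+\alpha\sum_{k=(j-1)\tau}^{j\tau-1}(Kx_k+\beta),\qquad
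\tau\xi_j=\sum_{k=(j-1)\tau+1}^{j\tau}\eps(Z_k)+\G\eps(\zeta_j)-\G\eps(\zeta_{j-1}).
\end{equation}
By \eqref{eq:drift}, $\E_{j-1}D_j=0$. The vector $\tau\xi_j$ is a sum of $\tau$ martingale differences $\eps(Z_k)+\G\eps(Z_k)-\G\eps(Z_{k-1})$, each with stationary covariance $\Sigma$. Thus $\E_{j-1}\xi_j=0$ and $\E_\pi\xi_1\xi_1^\top=\Sigma/\tau$. The size of the noise in block $j$ is measured by
\[
w_j=\sigma+\frac1\tau\sum_{k=(j-1)\tau+1}^{j\tau}|\eps(Z_k)|+\psi(\zeta_{j-1})+\psi(\zeta_j),\qquad
\psi=\frac{|\G\eps|}{\tau}+\frac{|\G((H-\Id)\eps)|}{\tau\eta}.
\]
By \eqref{eq:green} and \eqref{eq:small}, $|\xi_j|\le w_j\le C$ and $\E_\pi w_1^2\le C\sigma^2$.

\begin{proposition}\label{pr:block}
Assume A1, A2, UGE, $\|\eps\|_\infty\le1$ and $\eta\le c$. Let $\Lambda=\Id-\eta\bA$. There are $d_j$ and $F_j$, given by fixed functions of the $j$-th block, such that
\begin{gather}
D_j=d_j+F_jX_{j-1},\qquad\|F_j\|\le C,\qquad|d_j+\xi_j|\le C\eta w_j,\label{eq:b1}\\
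|x_k-X_{j-1}|+|Y_{j-1}-X_{j-1}|\le C\eta(w_j+|X_{j-1}|)\quad\text{for }(j-1)\tau\le k\le j\tau,\label{eq:b2}\\
Y_j=\Lambda Y_{j-1}+\eta D_j+\eta^2\rho_j,\qquad|\rho_j|\le C(w_j+|X_{j-1}|).\label{eq:b3}
\end{gather}
\end{proposition}

\paragraph{Expansion for LSA-PR.}
Summing the first identity of \eqref{eq:D} over $j_0<j\le j_1$ gives
\begin{equation}\label{eq:tele}
\frac1\tau\sum_{k=j_0\tau}^{j_1\tau-1}(Kx_k+\beta)=\sum_{j=j_0+1}^{j_1}D_j+\frac{Y_{j_0}-Y_{j_1}}{\eta}.
\end{equation}
Under IND this is the summation identity used in \cite{Mou20,DMNS}. With the corrector, the sum on the right is a martingale for Markovian noise as well.

\section{Bounds at All Confidence Levels in the Independent Noise Setting}\label{sec:iid}

The tails of the noise enter through a single number. We call $u>0$ \emph{admissible} for $(n,\delta)$ if
\begin{equation}\label{eq:adm}
\pi\bigl(|\eps|^2\one\{|\eps|>u\}\bigr)\le u^2/n\qquad\text{and}\qquad\sum_{k=1}^n\PP(|\eps(Z_k)|>u)\le\delta/4 .
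\end{equation}
Under A2 every large $u$ is admissible. For bounded noise one can take $u=\sigma_\infty:=\|\eps\|_\infty$. If $r\ge2$ and $\sigma_r$ bounds both $\|\eps\|_{L^r(\pi)}$ and all $\|\eps(Z_k)\|_{L^r}$, one can take $u=\sigma_r(4n/\delta)^{1/r}$. For sub-Gaussian noise, optimizing in $r$ gives $u$ of order $\log^{1/2}(4n/\delta)$.

\begin{theorem}\label{th:iid}
Assume A1, A2 and IND. Let $\alpha\le c$, $\alpha n\ge1$ and $n_0\le n/2$. Let $\delta\in(0,1)$, $L=\log(4/\delta)$, and let $u$ be admissible. Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:iid}
|\bA(\bt-\ts)|\le\sqrt{\frac{\Tr\Sigma+\Delta}{m}}+\sqrt{\frac{2L(\|\Sigma\|+\Delta)}{m}}
+C\Bigl(\frac{\alpha n}{\delta}\Bigr)^{C\alpha}\Bigl\{\frac{uL}{n}+\frac{e^{-c\alpha n_0}}{\alpha n}|\theta_0-\ts|\Bigr\},
\end{equation}
where $\Delta=C\{\sigma^2(\alpha+(\alpha n)^{-1})+\sigma u(L/n)^{1/2}\}$.
\end{theorem}

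This is the case $\tau=1$ of Theorem~\ref{th:markov} below. Compared with \cite[Theorem~1 and Corollary~1]{DMNS}, the logarithm multiplies $\|\Sigma\|$ and not $\Tr\Sigma$, the Rosenthal constant is gone, and $d$ does not appear. The main difference concerns small $\delta$. Markov's inequality at the largest moment allowed in \cite{DMNS,STNM} also produces a power of $1/\delta$, but that power multiplies the leading term. In \eqref{eq:iid} it multiplies only the remainder. For bounded noise the fluctuations are therefore of order $\sqrt{L/n}$ as long as $\delta\ge(\alpha n)^{-c/\alpha}$. For example, a failure probability $n^{-k}$ is reached with a step size of order $1/k$, while \cite{DMNS,STNM} need one of order $1/(k\log n)$ or smaller.

\begin{remark}
A term of order $u/n$ is necessary. Let $d=1$, $\A\equiv1$, $\theta_0=\ts$, and let $\eps$ be symmetric. Then $\ts-\bt$ is a weighted sum of the $\eps(Z_k)$, with weights $(1-(1-\alpha)^{n-k})/m\ge1/(5n)$ for $n/2<k\le3n/4$. By L\'evy's inequality, $\PP(|\bt-\ts|>u/(5n))\ge\frac12\PP(\max_{n/2<k\le3n/4}|\eps(Z_k)|>u)$. For polynomial tails we do not claim that the additional factor $L$ is needed.
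\end{remark}

\paragraph{The range of Gaussian deviations.}
Let $\I(M)=\sup_B\{\Tr(B^\top M)-\log\E e^{\Tr(B^\top\A(Z_1))}\}$ be the Cram\'er rate function of the averages $\hat\A_\ell=\ell^{-1}\sum_{k=1}^\ell\A(Z_k)$. A \emph{control} is a finite list $\M=((t_1,M_1),\dots,(t_k,M_k))$ with $t_i>0$ and $\I(M_i)<\infty$. Its duration, cost and flow are
\[
T(\M)=\sum_it_i,\qquad\I(\M)=\sum_it_i\I(M_i),\qquad\Phi(\M)=e^{-t_kM_k}\cdots e^{-t_1M_1}.
\]
With $\spr$ the spectral radius and $\inf\emptyset=\infty$, define the least cost per unit of logarithmic growth,
\begin{equation}\label{eq:kappa}
\kappa=\inf\Bigl\{\frac{\I(\M)}{\log\spr\Phi(\M)}:\ \spr\Phi(\M)>1\Bigr\}.
\end{equation}
We will see that $\kappa>0$. If $d=1$, Legendre duality gives $\kappa=\sup\{s\ge0:\E e^{-s\A(Z_1)}\le1\}$. If $\A+\A^\top\succeq0$ everywhere, as in least squares, then $\kappa=\infty$.

\begin{theorem}\label{th:range}
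Fix $\theta_0$ and an instance satisfying A1, A2 and IND, with $\|\eps\|_\infty<\infty$ and $\Sigma\succ0$. Let $n\to\infty$, and let $\alpha$, $\delta$ and $n_0\le n/2$ depend on $n$ in such a way that
\[
\alpha\to0,\qquad\alpha n\to\infty,\qquad\frac{\alpha\log(1/\delta)}{\log(\alpha n)}\to\lambda\in(0,\infty).
\]
Let $\mathsf q_n=\inf\{t:\PP(|\bA(\bt-\ts)|>t)\le\delta\}$.
\begin{itemize}
\item[(a)] If $\lambda<\kappa/2$, then $\mathsf q_n=(1+o(1))\sqrt{2\|\Sigma\|\log(1/\delta)/m}$.
\item[(b)] If $\lambda>\kappa/2$, then $\mathsf q_n=(\alpha n)^{\lambda/\kappa-1+o(1)}$.
\end{itemize}
\end{theorem}

The Gaussian value in (a) is $(\alpha n)^{-1/2+o(1)}$, so in case (b) it is exceeded by the factor $(\alpha n)^{\lambda/\kappa-1/2+o(1)}$. For $\alpha=n^{-1/2}$ the transition occurs at $\log(1/\delta)\sim\frac\kappa4\sqrt n\log n$. The theorem leaves out the critical value $\lambda=\kappa/2$.

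\section{Bounds at All Confidence Levels in the Markovian Noise Setting}\label{sec:markov}

Under UGE the step size is measured in units of $1/\tau$, and a bias term appears.

\begin{theorem}\label{th:markov}
Assume A1, A2 and UGE. Let $\alpha\tau\le c$, $\alpha n\ge1$ and $n_0\le n/2$. Let $\delta\in(0,1)$, $L=\log(4/\delta)$, and let $u$ be admissible. Then, with probability at least $1-\delta$,
\begin{multline}\label{eq:main}
|\bA(\bt-\ts)|\le\sqrt{\frac{\Tr\Sigma+\Delta}{m}+C(\alpha\tau\sigma)^2}+\sqrt{\frac{2L(\|\Sigma\|+\Delta)}{m}}\\
+C\Bigl(\frac{\alpha n}{\delta}\Bigr)^{C\alpha\tau}\Bigl\{\frac{u\tau L}{n}+\frac{e^{-c\alpha n_0}}{\alpha n}|\theta_0-\ts|\Bigr\},
\end{multline}
where
\begin{equation}\label{eq:Delta}
\Delta=C\tau\Bigl\{\sigma^2\Bigl(\alpha\tau+\frac1{\alpha n}\Bigr)+\sigma u\sqrt{\frac{\tau L}{n}}\Bigr\}.
\end{equation}
Under IND the term $C(\alpha\tau\sigma)^2$ can be dropped.
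\end{theorem}

Since \eqref{eq:main} holds for all $\delta$ with one step size, it can be integrated.

\begin{corollary}\label{cor:mom}
In the setting of Theorem~\ref{th:markov}, let $r\in[4,\infty]$, $2\le p\le r/2$ and $p\alpha\tau\le c$. Then $\E^{1/p}|\bA(\bt-\ts)|^p$ is at most the right-hand side of \eqref{eq:main}, with larger $C$, evaluated at $L=(p+3)/2$, $\delta=1$ and $u=\sigma_rn^{1/r}$.
\end{corollary}

To compare with \cite{DMNS}, take bounded noise and $n_0=n/2$. The transient term is then exponentially small in $\alpha n$, and the leading term is $\{\sqrt{\Tr\Sigma}+\sqrt{(p+3)\|\Sigma\|}\}/\sqrt m$.
\begin{itemize}
\item Under IND, with $\alpha=c(np)^{-1/2}$ and $p\le c^2n$, the remainder is at most $C\|\eps\|_\infty(p/n)^{3/4}$. For a fixed instance with $\Sigma\ne0$ it is $O(p/n)$. The remainder in \cite[Theorem~1]{DMNS} is of order $\|\eps\|_\infty(pn^{-3/4}+p^2/n)$.
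\item Under UGE, with $\alpha\tau=c(\tau/n)^{2/3}$, $n\ge C\tau$ and $p\le(n/\tau)^{1/3}$, the remainder is at most $C\|\eps\|_\infty\sqrt p\,(\tau/n)^{2/3}$. For a fixed instance with $\Sigma\ne0$ it is $O(\sqrt p\,n^{-5/6})$. The Markovian bound of \cite{DMNS} has $\|\eps\|_\infty\{p(\tau/n)^{2/3}\log n+p^2\tau/n\}$.
\end{itemize}

\paragraph{The range of Gaussian deviations.}
The exact threshold needs a large deviation principle that is uniform in the starting point. We use the following condition. It implies UGE, and it holds under IND and for all finite irreducible aperiodic chains.
\begin{description}
\item[DB.] There are an integer $t_0\ge1$ and $B_0\ge1$ with $B_0^{-1}\pi\le P^{t_0}(z,\cdot)\le B_0\pi$ for all $z$.
\end{description}
Under A1 and DB, the stationary averages $\hat\A_\ell$ satisfy a large deviation principle with a good rate function $\I$; see \cite{Bryc} and \cite[Section~6.3]{DZ}. We define $\kappa$ by \eqref{eq:kappa} with this $\I$.

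\begin{theorem}\label{th:rangeM}
Theorem~\ref{th:range} remains true with IND replaced by DB, provided that $\alpha=O(n^{-1/3})$.
\end{theorem}

The extra condition makes the bias negligible. The theorem also shows that the exponent $C\alpha\tau$ in \eqref{eq:main} is sharp up to the value of $C$. Let $\A(z)=z\in\{-1,1\}$, $\pi(1)=3/4$ and $\mathbf b\equiv1/2$. At each step let the chain be resampled from $\pi$ with probability $1/k$ and stay put otherwise. Then $\tau=2k$ is valid, and $\kappa\le\I(-1)\le-\log(1-3/(4k))\le4/\tau$. In case (b) we get $\mathsf q_n\ge\delta^{-\alpha\tau/4}(\alpha n)^{-1+o(1)}$.

\paragraph{Bounds on the non-averaged iterates.}
As in \cite{STNM}, we follow a vector and not the whole matrix product. This avoids the factor $\log d$.

\begin{proposition}\label{pr:mom}
Assume A1, A2, UGE and $\|\eps\|_\infty<\infty$. If $q\ge2$ and $q\eta\le c$, then
\[
\|x_k\|_{L^q}\le Ce^{-c\alpha k}|x_0|+C\sqrt{q\eta}\,\|\eps\|_\infty\qquad\text{for all }k\ge0 .
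\]
\end{proposition}

\paragraph{Outline of the proof of Theorem~\ref{th:markov}.}
Moments are used only to bound the transient term and the largest iterate. The rest is contained in the next result, where $L$ is not tied to $\alpha$. An excursion of height $R$ affects the bound only through a term of order $\tau RL/n$.

\begin{proposition}\label{pr:loc}
Assume A1, A2, UGE, $\eta\le c$, $\alpha n\ge1$, $n_0\le n/2$, $\|\eps\|_\infty\le1$ and $\theta_0=\ts$. Let $R,L\ge1$, define $\Delta$ by \eqref{eq:Delta} with $u=1$, and put $\bar\eps=m^{-1}\sum_{k=n_0+1}^n\eps(Z_k)$. Outside an event of probability at most $2e^{-L}$, the inequality $\max_{k\le n}|x_k|\le R$ implies
\begin{align}
|\bA(\bt-\ts)|&\le\sqrt{|\mu|^2+(\Tr\Sigma+\Delta)/m}+\sqrt{2L(\|\Sigma\|+\Delta)/m}+C\tau RL/n,\label{eq:loc1}\\
|\bA(\bt-\ts)+\bar\eps-\mu|&\le C\sqrt{\Delta L/n}+C\tau RL/n.\label{eq:loc2}
\end{align}
\end{proposition}

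The proof writes the average as one martingale, up to a small error, and shows that its predictable covariance concentrates. A Bernstein inequality with the Gaussian constants then applies. The covariance errors are proportional to $\sigma$ or $\sigma^2$, which is what allows the truncation of unbounded noise.

\paragraph{Outline of the proof of Theorems~\ref{th:range} and~\ref{th:rangeM}.}
We replace Proposition~\ref{pr:mom} by an estimate with the exact exponent.

\begin{proposition}\label{pr:kappa}
Assume A1, A2 and DB. Then $\kappa>0$. For fixed $s>0$ and all small $\alpha$ the following hold, with constants that depend on the instance and on $s$.
\begin{itemize}
\item[(i)] If $s<\kappa$, then $\sup_z\E_z^{\alpha/s}\|\Gamma_{1:k}\|^{s/\alpha}\le Ce^{-c\alpha k}$ for all $k$.
\item[(ii)] If $s>\kappa$, then for each $R\ge C$ there is $k\le C\alpha^{-1}\log R$ with $\inf_z\PP_z(\|\Gamma_{1:k}\|\ge R)\ge R^{-s/\alpha}$.
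\end{itemize}
\end{proposition}

An excursion of height $R$ thus has probability about $R^{-\kappa/\alpha}$, and it moves the average by about $R/(\alpha n)$. It overtakes the Gaussian fluctuations when $R\approx\sqrt{\alpha n}$, which explains the threshold. Appendix~\ref{app:range} gives the proof.

\appendix

\section{Notation}\label{app:not}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_1$ for the nuclear norm. Also $\langle x,y\rangle_Q=x^\top Qy$, with vector norm $|\cdot|_Q$ and operator norm $\|\cdot\|_Q$. Empty matrix products equal $\Id$. Throughout,
\[
\eta=\alpha\tau,\qquad N=\alpha n,\qquad J=n/\tau=N/\eta,\qquad a=1/(4\|Q\|).
\]
The identity $|x|^2=2\langle Qx,\bA x\rangle$ gives $Q\succeq\Id/(2C_{\A})$ and $\|\bA^{-1}\|\le2\|Q\|$. So $|\cdot|$ and $|\cdot|_Q$ are equivalent up to constants $C$. Since $|\Lambda x|_Q^2=|x|_Q^2-\eta|x|^2+\eta^2|\bA x|_Q^2$, for $\eta\le c$ we have
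\begin{equation}\label{eq:contr}
\|\Lambda\|_Q^2\le1-2a\eta,\qquad\|\Lambda^i\|\le Ce^{-a\eta i}.
\end{equation}

\section{Proofs of the finite-time bounds}\label{app:upper}

\subsection{Proof of Proposition~\ref{pr:block}}

Let $t=(j-1)\tau$ and $t\le k\le t+\tau$. By \eqref{eq:split}, $x_k=\Gamma_{t+1:k}X_{j-1}+f_k$ with $f_k=-\alpha\sum_{i=t+1}^k\Gamma_{i+1:k}\eps(Z_i)$. A product of at most $\tau$ factors $\Id-\alpha\A(Z_i)$ is within $C\eta$ of $\Id$. Therefore
\[
|f_k|\le C\eta w_j,\qquad\Bigl|f_k+\alpha\sum_{i=t+1}^k\eps(Z_i)\Bigr|\le C\eta^2w_j .
\]
By the definition of $\psi$, $|g|\le\eta\psi$ and $|g+\alpha\G\eps|\le\eta^2\psi$. Together with \eqref{eq:small}, these bounds give \eqref{eq:b2}. They also give \eqref{eq:b1}, because \eqref{eq:D} holds with
\begin{align*}
\eta F_j&=H(\zeta_j)\Gamma_{t+1:t+\tau}-H(\zeta_{j-1})+\alpha K\sum_{k=t}^{t+\tau-1}\Gamma_{t+1:k},\\
\eta d_j&=H(\zeta_j)f_{t+\tau}+g(\zeta_j)-g(\zeta_{j-1})+\alpha\sum_{k=t}^{t+\tau-1}(Kf_k+\beta).
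\end{align*}
Finally, \eqref{eq:b3} follows from \eqref{eq:small}, \eqref{eq:b2} and
\[
\eta^2\rho_j=\eta\bA(Y_{j-1}-X_{j-1})+\eta(\bA-K)X_{j-1}-\alpha K\sum_{k=t}^{t+\tau-1}(x_k-X_{j-1})-\eta\beta .
\]

\subsection{Proof of Proposition~\ref{pr:mom}}

Suppose first that $\|\eps\|_\infty\le1$. Random vectors with $\E[V\mid U]=0$ satisfy $\|U+V\|_{L^q}^2\le\|U\|_{L^q}^2+(q-1)\|V\|_{L^q}^2$. This is \cite[Proposition~4.3]{HNTW} for matrices with one nonzero column. Let $v_j=\||Y_j|_Q\|_{L^q}$. By \eqref{eq:b2},
\begin{equation}\label{eq:XY}
|X_{j-1}|\le2|Y_{j-1}|+C\eta w_j .
\end{equation}
Take $U=Q^{1/2}\Lambda Y_{j-1}$ and $V=\eta Q^{1/2}D_j$. Then \eqref{eq:b1}, \eqref{eq:b3} and \eqref{eq:contr} give
\[
v_j\le\bigl\{(1-2a\eta)v_{j-1}^2+Cq\eta^2(1+v_{j-1}^2)\bigr\}^{1/2}+C\eta^2(1+v_{j-1}).
\]
For $q\eta\le c$, squaring yields $v_j^2\le(1-a\eta)v_{j-1}^2+Cq\eta^2$. Hence $v_j^2\le e^{-a\eta j}v_0^2+Cq\eta$, where $v_0\le C(|x_0|+\eta)$. By \eqref{eq:XY} and \eqref{eq:b2}, $\|x_k\|_{L^q}\le Ce^{-c\alpha k}|x_0|+C\sqrt{q\eta}$. In general, apply this to $(x_0/b,\eps/b)$ and let $b\downarrow\|\eps\|_\infty$.

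\subsection{Proof of Proposition~\ref{pr:loc}}

Let $j_0=\lfloor n_0/\tau\rfloor$, $j_1=\lfloor n/\tau\rfloor$ and $\chi_j=\one\{j>j_0\}$. Sums over $j$ run from $1$ to $j_1$. Put
\[
\Theta=\sigma^2(\eta J+\eta^{-1})+\sigma\sqrt{JL}+R^2L .
\]
All estimates are made on the event $\{\max_{k\le n}|x_k|\le R\}$. Before applying a martingale inequality we always multiply the $j$-th increment by $\one\{|X_{j-1}|\le R\}$. This preserves the martingale property and changes nothing on that event. By ``w.h.p.'' we mean outside an event of probability $e^{-L}/10$. The phrase is used fewer than ten times.

\paragraph{Step 1: one martingale.}
We have $|Y_0|\le C\eta$. Iterating \eqref{eq:b3} and using \eqref{eq:contr} gives $Y_i=\eta\sum_{j\le i}\Lambda^{i-j}D_j+O(\eta R)$ for $i\le j_1$. Insert this in \eqref{eq:tele} and multiply by $\bA K^{-1}$. The window in \eqref{eq:tele} differs from $\{n_0,\dots,n-1\}$ by fewer than $2\tau$ indices, so
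\begin{equation}\label{eq:rep}
\frac m\tau\{\bA(\bt-\ts)-\mu\}=\sum_jW_jD_j+O(R),
\end{equation}
with the deterministic weights $W_j=\bA K^{-1}\{\Lambda^{(j_0-j)_+}-\Lambda^{j_1-j}\}$. By \eqref{eq:small} and \eqref{eq:contr}, the numbers $\omega_j=\eta+\|W_j-\chi_j\Id\|$ satisfy $\omega_j\le C$ and $\sum_j\omega_j\le C(\eta J+\eta^{-1})$.

\paragraph{Step 2: size of the noise.}
Define $U_0(z)=\E_zd_1d_1^\top$ and the linear map $U_1(z)x=\E_z[d_1(F_1x)^\top+F_1x\,d_1^\top]$. We use the nuclear norm for $U_0$ and the induced norm for $U_1$. By \eqref{eq:b1}, both functions have supremum norm at most $C$ and $L^2(\pi)$ norm at most $C\sigma$. The same holds for $\hat U_i=\sum_{l\ge0}(P^{l\tau}U_i-\pi U_i)$, by \eqref{eq:green} for the kernel $P^\tau$, whose mixing time is one. Set
\[
\hat w_j=w_j+\|\hat U_0(\zeta_j)\|_1+\|\hat U_1(\zeta_j)\|,\qquad\bar w_j^2=\hat w_j^2+\E_{j-1}\hat w_j^2 .
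\]
Then $\bar w_j$ is a fixed function of the $j$-th block, $\bar w_j\le C$ and $\E_\pi\bar w_1^2\le C\sigma^2$. Two applications of Lemma~\ref{le:count} give, w.h.p.,
\begin{equation}\label{eq:env}
\sum_j\bar w_j^2\le C(\sigma^2J+L),\qquad\eta\sum_j\bar w_j^2\le\sum_j\omega_j\bar w_j^2\le C\Theta .
\end{equation}

\paragraph{Step 3: sum of squared iterates.}
By \eqref{eq:b1}, \eqref{eq:b3}, \eqref{eq:contr} and \eqref{eq:XY},
\begin{equation}\label{eq:lyap}
|Y_j|_Q^2\le(1-a\eta)|Y_{j-1}|_Q^2+2\eta\langle\Lambda Y_{j-1},D_j\rangle_Q+C\eta^2w_j^2 .
\end{equation}
The inner products are martingale differences bounded by $C_1R|Y_{j-1}|_Q$, for a constant $C_1$. By Hoeffding's lemma, for every $t>0$ the variable
\[
\exp\Bigl\{t\sum_j\langle\Lambda Y_{j-1},D_j\rangle_Q-\frac{t^2C_1^2R^2}2\sum_j|Y_{j-1}|_Q^2\Bigr\}
\]
has mean at most one. With $t=a/(2C_1^2R^2)$, the sum of the inner products is w.h.p.\ at most $\frac a4\sum_j|Y_{j-1}|_Q^2+CR^2L$. Sum \eqref{eq:lyap} over $j$, divide by $\eta$, and use \eqref{eq:env} and \eqref{eq:XY}. This gives
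\begin{equation}\label{eq:energy}
\sum_j|X_{j-1}|^2\le C\Theta .
\end{equation}

Now let $M_j$ be martingale differences in a Euclidean space with $|M_j|\le C(1+|X_{j-1}|)$ and $\E_{j-1}|M_j|^2\le C(\bar w_j^2+|X_{j-1}|^2)$. By Lemma~\ref{le:bern}, \eqref{eq:env} and \eqref{eq:energy}, w.h.p.
\begin{equation}\label{eq:crude}
\Bigl|\sum_jM_j\Bigr|\le C\sqrt{L(\sigma^2J+\Theta)}+CRL\le C\Theta .
\end{equation}
Apply this to $M_j=W_jD_j$. By \eqref{eq:rep}, \eqref{eq:small} and \eqref{eq:b2},
\[
\Bigl|\sum_j\chi_jX_{j-1}\Bigr|\le C\Bigl\{\Theta+\eta\sigma J+\eta\sum_j(w_j+|X_{j-1}|)\Bigr\}.
\]
Since $\sigma\le\min(1,w_j)$, the bounds \eqref{eq:env} and \eqref{eq:energy} imply
\begin{equation}\label{eq:lin}
\sigma\Bigl|\sum_j\chi_jX_{j-1}\Bigr|\le C\Theta .
\end{equation}

\paragraph{Step 4: the predictable covariance.}
Equip matrices with the Euclidean norm $|B|_*=\{\Tr(B^\top B)+(\Tr B)^2\}^{1/2}$. It dominates $\|B\|$ and $|\Tr B|$, and $|B|_*\le\sqrt2\|B\|_1$. Let $V_j=\E_{j-1}D_jD_j^\top$ and $\V=\sum_jW_jV_jW_j^\top$. We claim that w.h.p.
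\begin{equation}\label{eq:cov}
|\V-m\Sigma/\tau^2|_*\le C\Theta .
\end{equation}
Write $U(z,x)=U_0(z)+U_1(z)x$, and define $\hat U(z,x)$ in the same way. By \eqref{eq:b1},
\[
\|W_jV_jW_j^\top-\chi_jU(\zeta_{j-1},X_{j-1})\|_1\le C(\omega_j\bar w_j^2+|X_{j-1}|^2),
\]
and these errors sum to at most $C\Theta$. Next, the Poisson equation for $\hat U$ gives
\begin{align*}
U(\zeta_{j-1},X_{j-1})={}&\pi U_0+(\pi U_1)X_{j-1}+\bigl\{\hat U(\zeta_j,X_{j-1})-\E_{j-1}\hat U(\zeta_j,X_{j-1})\bigr\}\\
&+\bigl\{\hat U(\zeta_{j-1},X_{j-1})-\hat U(\zeta_j,X_j)\bigr\}+\hat U_1(\zeta_j)(X_j-X_{j-1}).
\end{align*}
Sum over $j_0<j\le j_1$ and consider the five terms in turn.
\begin{enumerate}
\item By \eqref{eq:b1}, $\|\pi U_0-\Sigma/\tau\|_1\le C\eta\sigma^2$. Also $\Tr\Sigma/\tau\le C\sigma^2$. The first sum is thus within $C\sigma^2(1+\eta J)\le C\Theta$ of $m\Sigma/\tau^2$.
\item Since $\|\pi U_1\|\le C\sigma$, the second sum is bounded by \eqref{eq:lin}.
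\item The third sum is bounded by \eqref{eq:crude}, applied in the norm $|\cdot|_*$.
\item The fourth sum telescopes and is $O(R)$.
\item By \eqref{eq:b2}, the fifth sum is at most $C\eta\sum_j(\bar w_j^2+|X_{j-1}|^2)\le C\Theta$.
\end{enumerate}
This proves \eqref{eq:cov}.

\paragraph{Step 5: conclusion.}
Apply Lemma~\ref{le:bern} to $M_j=W_jD_j$ with
\[
b=m\mu/\tau,\qquad B=CR,\qquad T=m\Tr\Sigma/\tau^2+C\Theta,\qquad v=m\|\Sigma\|/\tau^2+C\Theta .
\]
This excludes one more event, of probability $e^{-L}$. Multiply the resulting bound by $\tau/m$ and use \eqref{eq:rep}. As $m\ge n/2$, we have $C\tau^2\Theta/m^2\le\Delta/m+C(\tau R/n)^2L$. Taking the last term out of the square roots gives \eqref{eq:loc1}.

For \eqref{eq:loc2}, note that $m\bar\eps/\tau=\sum_j\chi_j\xi_j+O(1)$. The martingale differences $M_j=W_jD_j+\chi_j\xi_j$ satisfy $|M_j|\le C(\omega_jw_j+|X_{j-1}|)$ by \eqref{eq:b1}. Hence $\sum_j\E_{j-1}|M_j|^2\le C\Theta$. By Lemma~\ref{le:bern}, w.h.p.\ $|\sum_jM_j|\le C\sqrt{\Theta L}+CRL$. Together with \eqref{eq:rep}, this gives \eqref{eq:loc2}.

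\subsection{Proof of Theorems~\ref{th:iid} and~\ref{th:markov}}

\paragraph{A maximal inequality.}
Let $\|\eps\|_\infty\le1$ and $x_0=0$, and suppose that $\sup_k\|x_k\|_{L^q}\le C$. Over $\lceil1/\alpha\rceil$ steps, $1+|x_k|$ grows by at most a constant factor. There are at most $N$ positive multiples of $\lceil1/\alpha\rceil$ up to $n$. Markov's inequality at these times gives
\begin{equation}\label{eq:max}
\PP\Bigl(\max_{k\le n}|x_k|>C(N/\delta')^{1/q}\Bigr)\le\delta',\qquad\delta'\in(0,1).
\end{equation}

\paragraph{Bounded noise.}
Suppose that $\|\eps\|_\infty\le u$. By scaling we may take $u=1$. Let $q=c/\eta\ge2$ be allowed by Proposition~\ref{pr:mom}. For the fluctuation term in \eqref{eq:split}, combine \eqref{eq:max} at $\delta'=\delta/8$ with Proposition~\ref{pr:loc} at $R=C(8N/\delta)^{1/q}$. For the transient term, Proposition~\ref{pr:mom} with $\eps=0$ gives
\[
\Bigl\|\frac1m\sum_{k=n_0}^{n-1}\Gamma_{1:k}x_0\Bigr\|_{L^q}\le\frac{Ce^{-c\alpha n_0}}{N}|x_0|,
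\]
and we apply Markov's inequality at level $\delta/8$. Since $|\mu|\le C\eta\sigma$, and $\mu=0$ under IND, the claimed bounds hold with probability at least $1-3\delta/4$.

\paragraph{Unbounded noise.}
Let $u$ be admissible. Put $t=\|\eps\one\{|\eps|>u\}\|_{L^2(\pi)}$, so that $t\le\min(\sigma,u/\sqrt n)$. The vector $e_u=\pi(\eps\one\{|\eps|\le u\})=-\pi(\eps\one\{|\eps|>u\})$ satisfies $|e_u|\le t$ and $|e_u|\le t^2/u\le u/n$. Define
\[
\eps'(z)=\eps(z)\one\{|\eps(z)|\le u\}-\A(z)\bA^{-1}e_u .
\]
Then $\pi(\eps')=0$, $\|\eps'\|_\infty\le Cu$, $\|\eps'-\eps\|_{L^2(\pi)}\le Ct$ and $\|\eps'\|_{L^2(\pi)}\le C\sigma$. By \eqref{eq:green} and \eqref{eq:Sigma}, the asymptotic covariance $\Sigma'$ of $\eps'$ satisfies $\|\Sigma'-\Sigma\|_1\le C\tau\sigma u/\sqrt n$, which is absorbed in $\Delta$.

Let $x_k'$ solve \eqref{eq:split} with noise $\eps'$ and $x_0'=x_0+\bA^{-1}e_u$. By \eqref{eq:adm}, with probability at least $1-\delta/4$ we have $|\eps(Z_k)|\le u$ for $1\le k\le n$. On this event, induction gives $x_k'=x_k+\bA^{-1}e_u$ for all $k\le n$. Apply the bounded case to $x'$. The shifts of the average and of the initial point add at most $C(N/\delta)^{C\eta}u/n$, which is absorbed in the last term of \eqref{eq:main}.

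\subsection{Proof of Corollary~\ref{cor:mom}}

Let $\delta$ be uniform on $(0,1)$. The $(1-\delta)$-quantile of the error then has the law of the error. So it suffices to bound the $L^p$ norm of the right-hand side of \eqref{eq:main}, with $u=\sigma_r(4n/\delta)^{1/r}$. The variable $L-\log4$ is standard exponential, so $\|L\|_{L^s}\le s+\log4$ for $s\ge1$. In particular $\|2L\|_{L^{p/2}}\le p+3$. Moreover, $\|\delta^{-1/r}\|_{L^{3p/2}}\le2$ because $p\le r/2$, and $\|\delta^{-C\eta}\|_{L^{6p}}\le2$ because $p\eta\le c$. The claim follows from the inequalities of Minkowski and H\"older and the identity $\|\sqrt X\|_{L^p}=\|X\|_{L^{p/2}}^{1/2}$.

\section{Proofs for the range of Gaussian deviations}\label{app:range}

In this appendix the constants may depend on the whole instance, on $\theta_0$ and on $s$. They do not depend on $\alpha$ or $n$.

\subsection{Proof of Proposition~\ref{pr:kappa}}

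By DB, the law of $(Z_k)_{k\ge t_0}$ under $\PP_z$ is within a factor $B_0$ of the stationary law. A shift by $t_0$ steps changes $\hat\A_\ell$ by $O(1/\ell)$. The large deviation principle and Varadhan's lemma therefore give, for continuous $f$, any $M$ and any $h>0$,
\begin{align}
\limsup_{\ell\to\infty}\ell^{-1}\log\sup_z\E_ze^{\ell f(\hat\A_\ell)}&\le\sup_M\{f(M)-\I(M)\},\label{eq:ld1}\\
\liminf_{\ell\to\infty}\ell^{-1}\log\inf_z\PP_z(\|\hat\A_\ell-M\|<h)&\ge-\I(M).\label{eq:ld2}
\end{align}
Clearly $\I(M)=\infty$ if $\|M\|>C_{\A}$. Up to a bounded term, $\ell(\hat\A_\ell-\bA)$ is a martingale with the bounded increments $\A(Z_k)-\bA+\G\A(Z_k)-\G\A(Z_{k-1})$. So Azuma's inequality and \eqref{eq:ld2} give $\I(M)\ge c\|M-\bA\|^2$.

Along a solution of $\dot x=-Mx$,
\[
\tfrac{d}{dt}|x|_Q^2\le(-1+2\|Q\|\|M-\bA\|)|x|^2\le(-\tfrac12+2\|Q\|^2\|M-\bA\|^2)|x|^2 .
\]
Hence, for all small enough $s_0>0$ and every control,
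\begin{equation}\label{eq:s0}
\log\spr\Phi(\M)\le\log\|\Phi(\M)\|_Q\le-aT(\M)+\I(\M)/s_0 .
\end{equation}
In particular $\kappa\ge s_0>0$.

\paragraph{Proof of (i).}
Choose $s_0<s<s'<\kappa$. By \eqref{eq:kappa}, $\log\spr\Phi(\M)\le\I(\M)/s'$. A convex combination with \eqref{eq:s0} gives $\gamma>0$ such that $\log\spr\Phi(\M)\le\I(\M)/s-2\gamma T(\M)$ for all $\M$. The matrices
\[
\Psi(\M)=e^{\gamma T(\M)-\I(\M)/s}\Phi(\M)
\]
multiply under concatenation of controls, and $\spr\Psi(\M)\le e^{-\gamma T(\M)}$.

The theorem of Berger and Wang \cite{BW} states that, for a bounded set of matrices,
\[
\lim_{k}\sup\|\Psi_k\cdots\Psi_1\|^{1/k}=\limsup_k\sup\{\spr(\Psi_k\cdots\Psi_1)\}^{1/k},
\]
where the suprema are over factors in the set. For the set $\{\Psi(\M):T(\M)=1\}$ the right-hand side is at most $e^{-\gamma}$, so all its products are uniformly bounded. Every control splits into controls of unit duration and a shorter one. Thus $\sup_{\M}\|\Psi(\M)\|<\infty$.

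Following Rota and Strang \cite{RS}, define the norm $|x|_\circ=\sup_{\M}|\Psi(\M)x|$, the empty control included. In the induced operator norm, $\|\Psi(\M)\|_\circ\le1$ for all $\M$. For $h>0$, the continuous function $f(M)=(s/h)\log\|e^{-hM}\|_\circ$ therefore satisfies $f\le\I-s\gamma$.

Let $h$ be small, $\alpha\le h^2$ and $\ell=\lfloor h/\alpha\rfloor$. Then $\Gamma_{1:\ell}=e^{-h\hat\A_\ell}+O(h^2)$, with a constant independent of $h$. Hence
\[
\|\Gamma_{1:\ell}\|_\circ^{s/\alpha}\le\exp\{(h/\alpha)(f(\hat\A_\ell)+Ch)\}.
\]
Fix $h$ with $Ch\le s\gamma/4$. By \eqref{eq:ld1}, $\sup_z\E_z\|\Gamma_{1:\ell}\|_\circ^{s/\alpha}\le e^{-s\gamma\ell/2}$ for small $\alpha$. By submultiplicativity and the Markov property, $\sup_z\E_z^{\alpha/s}\|\Gamma_{1:i\ell}\|_\circ^{s/\alpha}\le e^{-\gamma\alpha i\ell/2}$ for all $i$. A product of fewer than $\ell$ factors has bounded norm, and (i) follows.

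\paragraph{Proof of (ii).}
Choose a control $\M$ and $\gamma>0$ with $\I(\M)<s\gamma$ and $e^\gamma<\spr\Phi$, where $\Phi=\Phi(\M)$. We first show that any product of $i$ matrices from a small neighborhood $\mathcal U$ of $\Phi$ has norm at least $ce^{\gamma i}$.

Split $\R^d=E_+\oplus E_-$ into the invariant subspaces belonging to the eigenvalues of maximal modulus and to the others. There are numbers $e^\gamma<b_-<b_+<\spr\Phi$ and norms $|\cdot|_\pm$ on $E_\pm$ such that $|\Phi x_+|_+\ge b_+|x_+|_+$ and $|\Phi x_-|_-\le b_-|x_-|_-$. Every matrix close enough to $\Phi$ then maps the cone $\{|x_-|_-\le|x_+|_+\}$ into itself, and on this cone it multiplies $|x_+|_+$ by at least $e^\gamma$. This proves the claim.

Subdivide $\M$ so that all $t_l\le h$, which changes neither its flow nor its cost. Take consecutive time intervals of lengths $\lfloor t_l/\alpha\rfloor$. Suppose that on the $l$-th interval the average of $\A(Z_k)$ is within $h$ of $M_l$, for each $l$. The matrix product over that interval is then $e^{-t_lM_l}+O(ht_l+\alpha)$. The product over all intervals is $\Phi+O(h)+o(1)$ as $\alpha\to0$, so it lies in $\mathcal U$ once $h$ is fixed small enough. By \eqref{eq:ld2} and the Markov property, this event has probability at least $\exp\{-(\I(\M)+o(1))/\alpha\}$ from every starting point.

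Repeat the pattern $i=\lceil\gamma^{-1}\log(R/c)\rceil$ times. The product has norm at least $R$ and involves at most $iT(\M)/\alpha$ factors. Since $\I(\M)<s\gamma$, the probability is at least $R^{-s/\alpha}$ for large $R$ and small $\alpha$.

\subsection{Proof of Theorems~\ref{th:range} and~\ref{th:rangeM}}

By scaling, assume $\|\eps\|_\infty\le1$. Put $L_0=\log(1/\delta)$ and $\mathsf g_n=(2\|\Sigma\|L_0/m)^{1/2}$. Then $L_0\to\infty$ and $\mathsf g_n^2\asymp(\log N)/N$. Either $\beta=\mu=0$ or $\alpha^2N$ is bounded, so in both theorems
\begin{equation}\label{eq:bias}
|\beta|+|\mu|\le CN^{-1/2}=o(\mathsf g_n).
\end{equation}

\paragraph{Upper bounds.}
Fix $0<s<\kappa$ and $\epsilon\in(0,1/2)$. Let $q=s/\alpha$ and $L=(1+\epsilon)L_0$. By Proposition~\ref{pr:kappa}(i) and Minkowski's inequality, the fluctuation term in \eqref{eq:split} is bounded by $C$ in $L^q$, and the averaged transient term by $C/N$. Let
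\[
R=C(Ne^L)^{1/q}=N^{(1+\epsilon)\lambda/s+o(1)}.
\]
By \eqref{eq:max} and Markov's inequality, with probability at least $1-2e^{-L}$ the fluctuation term stays below $R$ and the averaged transient term is at most $R/N$. In Proposition~\ref{pr:loc} we have $\Delta\to0$ and $\tau L/n=O(N^{-1}\log N)$. Hence, outside an event of probability $4e^{-L}\le\delta/2$,
\begin{align}
|\bA(\bt-\ts)|&\le(\sqrt{1+\epsilon}+o(1))\,\mathsf g_n+N^{(1+\epsilon)\lambda/s-1+o(1)},\label{eq:up1}\\
|\bA(\bt-\ts)+\bar\eps|&\le o(\mathsf g_n)+N^{(1+\epsilon)\lambda/s-1+o(1)}.\label{eq:up2}
\end{align}
Letting $s\uparrow\kappa$ and $\epsilon\downarrow0$ in \eqref{eq:up1} gives the upper bounds in (a) and (b).

\paragraph{Lower bound in (a).}
Choose $s$ and $\epsilon$ with $(1+\epsilon)\lambda/s<1/2$. The right-hand side of \eqref{eq:up2} is then $o(\mathsf g_n)$. We use the moderate deviation principle for bounded, centered, stationary sequences with geometric $\phi$-mixing \cite{DMPU}. If their partial sums $S_m$ have asymptotic variance $v>0$, and if $L_0\to\infty$ and $L_0/m\to0$, it gives $L_0^{-1}\log\PP(S_m>x\sqrt{2vL_0m})\to-x^2$ for $x>0$. Apply it to the projection of $\eps$ on a top eigenvector of $\Sigma$, and use DB to pass to the given initial law. For large $n$,
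\[
\PP(|\bar\eps|>(1-\epsilon)\mathsf g_n)\ge e^{-((1-\epsilon)^2+o(1))L_0}\ge2\delta .
\]
With \eqref{eq:up2}, this gives $\mathsf q_n\ge(1-2\epsilon)\mathsf g_n$ for large $n$.

\paragraph{Lower bound in (b).}
Fix $\gamma\in(1/2,\lambda/\kappa)$ and $s>\kappa$ with $s\gamma<\lambda$. Put $R=N^\gamma$. We construct an excursion of height $R$ at the end of the averaging window. Let $h>0$ be a small constant and $\ell=\lfloor h/\alpha\rfloor$.

\emph{The excursion.} Let $S_k=\alpha\sum_{i=0}^{k-1}\Gamma_{1:i}$, and let $k_0$ be the time given by Proposition~\ref{pr:kappa}(ii). For small $\alpha$ we have $S_{k_0+\ell}-S_{k_0}=(h\Id+O(h^2))\Gamma_{1:k_0}$. So for small $h$, one of the two deterministic choices $k\in\{k_0,k_0+\ell\}$ satisfies
\begin{equation}\label{eq:exc}
\PP_\pi(\|S_k\|\ge hR/4)\ge\tfrac12R^{-s/\alpha}.
\end{equation}
Set $n_3=n-k$, $n_2=n_3-t_0$ and $n_1=n_2-\ell$. As $k=O(\alpha^{-1}\log N)=o(n)$, we have $n_1=n-o(n)>n_0$. By \eqref{eq:split},
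\begin{equation}\label{eq:end}
\alpha\sum_{i=n_3}^{n-1}x_i=Sx_{n_3}+U,
\end{equation}
where $S$ and $U$ are functions of the future $(Z_i)_{i\ge n_3}$, and $S$ is the shifted copy of $S_k$.

\emph{A typical past.} Proposition~\ref{pr:mom} gives $\sup_i\|x_i\|_{L^2}\le C$ and $\|x_{n_1}\|_{L^2}\to0$. By \eqref{eq:tele} and the orthogonality of the $D_j$, the $L^2$ norm of $\alpha\sum_{i=n_0}^{n_1-1}(Kx_i+\beta)$ is at most $C(1+\eta\sqrt J)\le C\sqrt N$. In view of \eqref{eq:bias}, for a suitable $C$ and large $n$ the event
\[
\mathcal B=\Bigl\{|x_{n_1}|\le h^2,\ \Bigl|\alpha\sum_{i=n_0}^{n_1-1}x_i\Bigr|\le C\sqrt N\Bigr\}
\]
has probability at least $1/2$.

\emph{A push in a prescribed direction.} Since $\Sigma\succ0$, the central limit theorem for $\eps$ under $\PP_\pi$ holds uniformly over half-spaces. With DB, this gives a fixed $\ell_0$ such that $\PP_z(\sum_{i=1}^{\ell_0}\langle v,\eps(Z_i)\rangle\le-1)\ge1/(4B_0)$ for all $z$ and all unit vectors $v$. Concatenate $\lfloor\ell/\ell_0\rfloor$ such events. For large $\ell$, the event
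\[
\mathcal E_v=\Bigl\{\sum_{i=n_1+1}^{n_2}\langle v,\eps(Z_i)\rangle\le-\frac{\ell}{2\ell_0}\Bigr\}
\]
then has conditional probability at least $e^{-C\ell}$ given $Z_0,\dots,Z_{n_1}$. Thus $\PP(\mathcal B\cap\mathcal E_v)\ge e^{-C\ell}/2$ for every $v$. On $\mathcal B$ we have $|x_i|\le Ch$ for $n_1\le i\le n_3$, and so
\[
x_{n_3}=-\alpha\sum_{i=n_1+1}^{n_2}\eps(Z_i)+O(h^2+\alpha).
\]
Fix $h$ small enough. Then $\langle v,x_{n_3}\rangle\ge h/(4\ell_0)$ on $\mathcal B\cap\mathcal E_v$, whatever the chain does after time $n_2$.

\emph{Joining the pieces.} Given a future with $\|S\|\ge hR/4$, choose unit vectors $v,v'$ measurably with $S^\top v'=\|S\|v$. Changing both signs if necessary, we may assume that $\langle v',U\rangle\ge0$. If the past $(Z_i)_{i\le n_2}$ lies in $\mathcal B\cap\mathcal E_v$, then \eqref{eq:end} gives
\[
\Bigl\langle v',\alpha\sum_{i=n_0}^{n-1}x_i\Bigr\rangle\ge\frac{h^2R}{16\ell_0}-C\sqrt N\ge cR,
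\]
because $\gamma>1/2$. By DB, the joint law of past and future dominates $B_0^{-1}$ times the product of the law of the past and $\PP_\pi$. Fubini's theorem and \eqref{eq:exc} yield
\[
\PP\bigl(|\bA(\bt-\ts)|\ge cN^{\gamma-1}\bigr)\ge\frac{e^{-C\ell}R^{-s/\alpha}}{4B_0}\ge\exp\Bigl\{-\frac{s\gamma\log N+C}{\alpha}\Bigr\}.
\]
The right-hand side exceeds $\delta$ for large $n$, since $s\gamma<\lambda$. Hence $\mathsf q_n\ge cN^{\gamma-1}$. Letting $\gamma\uparrow\lambda/\kappa$ completes the proof.

\section{Technical lemmas}\label{app:tech}

The first lemma is proved by the PAC-Bayesian method with Gaussian priors, which we take from Catoni and Giulini \cite{CG}.

\begin{lemma}\label{le:bern}
Let $M_1,\dots,M_k$ be martingale differences in a Euclidean space with $|M_j|\le B$, where $B>0$. Put $M=\sum_jM_j$ and $\V=\sum_j\E_{j-1}M_jM_j^\top$. For any deterministic vector $b$, any $T,v\ge0$ and any $L\ge1$,
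\[
\PP\Bigl(|b+M|>\sqrt{|b|^2+T}+\sqrt{2vL}+3BL,\ \Tr\V\le T,\ \|\V\|\le v\Bigr)\le e^{-L}.
\]
\end{lemma}

\begin{proof}
Let $t=\max(B,\sqrt{|b|^2+T})$ and $w=\sqrt v+B/2$, and define $\lambda$ by $1/\lambda=B/2+w/\sqrt{2L}$. Put $\phi(x)=e^x-1-x$ and
\[
G(\vartheta)=\langle\vartheta,M\rangle-\sum_j\E_{j-1}\phi(\langle\vartheta,M_j\rangle).
\]
Since $\E_{j-1}e^{\langle\vartheta,M_j\rangle}=1+\E_{j-1}\phi(\langle\vartheta,M_j\rangle)$, we have $\E e^{G(\vartheta)}\le1$. Let $\nu_y$ be the Gaussian law with mean $\lambda y$ and covariance $(\lambda/t)\Id$. With probability at least $1-e^{-L}$ we have $\int e^G\,d\nu_{b/t}\le e^L$. On this event, Jensen's inequality gives, for all unit vectors $y$ simultaneously,
\[
\int G\,d\nu_y\le L+\mathrm{KL}(\nu_y\,\|\,\nu_{b/t})=L+\lambda\Bigl(\frac t2-\langle y,b\rangle+\frac{|b|^2}{2t}\Bigr).
\]
Set $a_j=\lambda\langle y,M_j\rangle$ and $s_j=\lambda|M_j|^2/(2t)$. Then $\int\phi(\langle\vartheta,M_j\rangle)\,\nu_y(d\vartheta)=s_j+\phi(a_j+s_j)$, and $|a_j+s_j|\le3\lambda B/2<3$. If $\Tr\V\le T$ and $\|\V\|\le v$, then
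\[
\sum_j\E_{j-1}s_j\le\frac{\lambda T}{2t},\qquad\sum_j\E_{j-1}(a_j+s_j)^2\le\lambda^2\Bigl(\sqrt v+\frac{B\sqrt T}{2t}\Bigr)^2\le\lambda^2w^2 .
\]
Using $\phi(x)\le x^2/(2-2|x|/3)$ for $|x|<3$, we obtain
\[
\langle y,b+M\rangle\le\frac t2+\frac{|b|^2+T}{2t}+\frac{\lambda w^2}{2-\lambda B}+\frac L\lambda\le t+w\sqrt{2L}+\frac{BL}2 .
\]
The last expression is at most $\sqrt{|b|^2+T}+\sqrt{2vL}+3BL$. Take the supremum over $y$.
\end{proof}

\begin{lemma}\label{le:count}
Assume UGE. Let $f_j\in[0,1]$ be a fixed function of the $j$-th block, with $\E_\pi f_1\le p$. Let $\omega_1,\dots,\omega_k\in[0,1]$ be deterministic. Then, for every initial law and every $L\ge1$,
\[
\PP\Bigl(\sum_j\omega_jf_j>2p\sum_j\omega_j+10L\Bigr)\le e^{-L}.
\]
\end{lemma}

\begin{proof}
By UGE, $\E_if_j\le p+4^{-(j-i-1)}$ for $0\le i<j$. For indices $0=i_0<i_1<\dots<i_l$, successive conditioning gives
\[
\E\prod_{h=1}^l\frac{\omega_{i_h}f_{i_h}}4\le\prod_{h=1}^l\Bigl(\frac{p\,\omega_{i_h}}4+4^{-(i_h-i_{h-1})}\Bigr).
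\]
Expand the right-hand side and sum over all index sets. Fix the indices at which the first summand is chosen. Each of them, and also the index $0$, is followed by a possibly empty run of indices at which the second summand is chosen. Since $\sum_{i\ge1}4^{-i}=1/3$, the sum over one run is at most $\sum_{h\ge0}3^{-h}=3/2$. Therefore
\[
\E\prod_j\Bigl(1+\frac{\omega_jf_j}4\Bigr)\le\frac32\prod_j\Bigl(1+\frac{3p\,\omega_j}8\Bigr)\le\frac32\exp\Bigl\{\frac{3p}8\sum_j\omega_j\Bigr\}.
\]
Conclude with Markov's inequality and the bound $1+x/4\ge e^{x/5}$ on $[0,1]$.
\end{proof}

\end{document}
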